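# The Price of a Black-Box Gate in the Conditional Super Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional Super Learner (CSL) predicts with one of $K$ experts, chosen by a gate that depends on the covariates. It is trained by alternating between the experts and a weighted classification solver for the gate, which can stop at a local minimum. We determine how close any procedure can come to the global optimum with $n$ observations and $T$ calls to that solver. We take the worst case over gate classes of VC dimension $d$, where gates may use covariates that the experts do not, and assume $C\log^2 n\,\log(nT)\le d\le n$. The library is any bounded class closed under sign change and shrinkage, and the law of its covariates is known.

For absolute loss, the minimax excess risk equals an explicit approximation width of the library, up to a factor $O(K)$, a polynomial change in $T$ and an $O(n^{-2})$ term. For squared loss it lies between that width and its square. Hence polynomially many calls and observations suffice exactly when the library is close in $L_1$ to a linear space of polynomial dimension. Ridge and kernel experts attain the rate $K\sqrt{d/n}$. Least squares experts with $p$ coefficients can need order $dp/\log T$ observations, although $d+p$ suffice for the exact optimizer. The upper bounds use an ensemble of gates, and returning a single gate can require exponentially many calls.

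## 1 Introduction

The super learner selects one model from a library by cross validation [2]. Valdes, Interian, Gennatas and van der Laan [1] let the selection depend on the covariates, as in a hard mixture of experts [3]. Their algorithm is modular. With the experts fixed, fitting the gate is a weighted classification problem, which any classifier can be asked to solve. With the gate fixed, each expert is refitted on its region. Their rate theorem concerns the exact minimizer of the cross-validated risk, whereas the algorithm is a local search that needs restarts.

Other work leaves the same gap. Risk bounds for the joint fit of gate and experts do not say how to compute it [4, 5], and a solver for the joint problem is sometimes assumed [6]. Algorithmic guarantees use particular gates with Gaussian covariates or Gaussian clusters [7, 8], or start near the solution [9].

Here we ask what can be achieved at all when the gate is reached only through a classification solver. The answer is governed by one approximation-theoretic quantity. Specifically, we:

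1. Give a boosted CSL that competes with the global optimum, with leading constant one and no model for the bounded response.
2. Prove a lower bound for every library, which matches for absolute loss up to the factors stated in the abstract. It allows an exact solver, the raw sample and unlimited other computation.
3. Characterize the libraries for which polynomially many calls and observations suffice.
4. Work out the consequences for ridge, least squares and tree experts.
5. Show that returning one gate can be exponentially harder than returning an ensemble.

The upper bound combines established tools. The main contribution is the lower bound and the resulting characterization. Section 5.4 describes the closest earlier ideas.

## 2 Conditional Super Learner with a Black-Box Gate

An observation is $(X,Y)$, with $Y\in[-1,1]$ and $X=(V,Z)$. The experts use $V$, which has law $P$ on a standard Borel space. The gate may use both $V$ and $Z\in\mathbb R$. In the housing example of [1], $Z$ would encode location.

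For functions of $V$, the norms $\|\cdot\|_1,\|\cdot\|_2$ and the inner product refer to $P$, and $\|\cdot\|_n$ is the empirical $L_2$ norm. The letter $C$ denotes absolute constants.

### 2.1 Definition of CSL

A **library** $\mathcal F$ is a nonempty set of measurable functions of $V$ with values in $[-1,1]$, such that $\lambda f\in\mathcal F$ whenever $f\in\mathcal F$ and $|\lambda|\le1$.

A **gate class** $\mathcal O$ is a countable set of measurable maps from covariates to $\{1,\dots,K\}$, where $K\ge2$. It has dimension at most $d$ if, for each $k$, the regions $\{o=k\}$, $o\in\mathcal O$, have VC dimension at most $d$.

For $o\in\mathcal O$ and $F_1,\dots,F_K\in\mathcal F$, put
$$\mathrm{CSL}_{o,F}(x)=\sum_{k=1}^K \mathbf 1\{o(x)=k\}F_k(v).$$
The risk is $R(f)=E\,\ell(Y,f(X))$, and the global optimum is $R^*=\inf_{o,F}R(\mathrm{CSL}_{o,F})$.

We consider absolute and squared loss. For $Y=\pm1$, absolute loss is twice the error probability of a randomized classifier. We continue the squared loss by its tangents for predictions outside $[-1,1]$. Both losses are then convex and 4-Lipschitz in the prediction, and clipping to $[-1,1]$ does not increase them.

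### 2.2 Fitting the gate

**Definition 1.** A *solver* for $\mathcal O$ receives finitely many points $x_i$ with cost vectors $l_i\in\mathbb R^K$. It returns a gate $o\in\mathcal O$ minimizing $\sum_i l_i(o(x_i))$.

This is problem (4) of [1], where the gate is called the oracle. Lemma 2.1 there rewrites it as weighted classification. We allow arbitrary points and costs, and the returned gate can be evaluated anywhere.

### 2.3 Approximating the experts

**Definition 2.** A *dictionary* is a list $\Psi=(\psi_1,\dots,\psi_m)$ with $\|\psi_j\|_2\le1$. Write $\Psi a=\sum_j a_j\psi_j$ and $|a|_1=\sum_j|a_j|$. The *width* of the library is
$$\omega_m(\tau)=\inf_{\Psi}\ \sup_{f\in\mathcal F}\ \min_{a\in\mathbb R^m}\big\{\|f-\Psi a\|_1+\tau|a|_1\big\}.\tag{1}$$

The width is nonincreasing in $m$. Also $\omega_m(\lambda\tau)\ge\lambda\,\omega_m(\tau)$ for $0<\lambda\le1$.

**Lemma 2.1.** *The inner minimum in (1) equals*
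$$\max\big\{\langle f,u\rangle:\ \|u\|_\infty\le1,\ \ |\langle u,\psi_j\rangle|\le\tau\text{ for all }j\big\}.$$

**Proof:** Write $\|f-\Psi a\|_1=\max_{\|u\|_\infty\le1}\langle f-\Psi a,u\rangle$. The set of such $u$ is convex and weakly compact in $L_2$, so the minimax theorem [23] lets us exchange minimum and maximum. The infimum over $a$ of $\tau|a|_1-\langle\Psi a,u\rangle$ is zero if $u$ satisfies the constraints, and $-\infty$ otherwise. $\square$

### 2.4 A two step algorithm

Let $\tau=\sqrt{d/n}$. Define the smoothed loss
$$\ell_\eta(y,t)=\min_{s}\{\ell(y,s)+(s-t)^2/(2\eta)\}.$$
It is convex in $t$, its derivative is $1/\eta$-Lipschitz, and $0\le\ell-\ell_\eta\le8\eta$.

> **Algorithm 1: Boosted CSL**
>
> **Input:** the sample, a dictionary $\Psi$ and a radius $B>0$.
>
> **Initialize:** $h_0=0$, $\eta=B\tau$ and $N=\lceil n/d\rceil$. Let $\bar\psi_j$ be $\psi_j$ clipped to $[-1/\tau,1/\tau]$.
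>
> **For** $t=0,\dots,N-1$:
>
> 1. Set $r_i=\ell_\eta'(Y_i,h_t(X_i))$. For each $k\le K$, $j\le m$ and $e=\pm1$, call the solver on $X_1,\dots,X_n$ with costs $l_i(k')=e\,r_i\bar\psi_j(V_i)\mathbf 1\{k'=k\}$.
> 2. Take the call with the smallest total cost, and its gate $o$. Set
> $$h_{t+1}=\frac{t}{t+2}\,h_t+\frac{2}{t+2}\,eB\,\mathbf 1\{o=k\}\bar\psi_j .$$
>
> **Result:** $\hat f$, equal to $h_N$ clipped to $[-1,1]$.

The algorithm makes $2Km\lceil n/d\rceil\le2Kmn$ calls.

## 3 Theoretical Guarantees

In this section we:

1. Define the minimax risk under a budget of calls and state the main theorem.
2. Prove an oracle inequality for Algorithm 1.
3. Show how a gate can be hidden from an exact solver.
4. Build a hard problem from any library of large width.
5. Deduce which libraries are tractable.

### 3.1 Formalizing black-box meta learning

A *procedure* knows $\mathcal F,P,K,d$. It receives $n$ independent observations and a new covariate, makes at most $T$ adaptive calls to the solver, and outputs a prediction in $[-1,1]$. It may be randomized. It has no other access to $\mathcal O$, and all other computation is free.

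In particular, it may fit experts exactly under any loss and on any subsample. The alternating algorithm of [1], with restarts and nested cross validation, is such a procedure.

Define
$$\mathcal R(n,d,T)=\inf_{\text{procedures}}\ \sup\ \{E\,R(\hat f)-R^*\}.$$
The supremum is over gate classes of dimension at most $d$, their solvers, and laws of $(V,Z,Y)$ with $V\sim P$. A subscript indicates the loss. For a sufficiently large absolute constant $C_0$, we use the condition
$$n\ge3,\qquad T\ge1,\qquad C_0\log^2n\,\log(nT)\le d\le n.\tag{2}$$

**Theorem 3.1.** *Assume (2) and $T\ge2Kn$. Put $\tau=\sqrt{d/n}$ and*
$$\underline\omega=\omega_{T^2n^6}(\tau/1200),\qquad \overline\omega=\omega_{\lfloor T/(2Kn)\rfloor}(\tau).$$
*For every library $\mathcal F$ and every $P$,*
$$\underline\omega-7n^{-2}\le\mathcal R_{\rm abs}(n,d,T)\le CK\,\overline\omega,$$
$$\underline\omega^{\,2}-14n^{-2}\le\mathcal R_{\rm sq}(n,d,T)\le CK\,\overline\omega.$$
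*The lower bounds need only (2). They hold with binary responses and gates that use two experts.*

The proof is completed in Section 3.5.

### 3.2 An oracle inequality against the global optimum

**Theorem 3.2.** *Let $\max\{1,\log(Km)\}\le d\le n$, and let $\mathcal O$ have dimension at most $d$. For every $o\in\mathcal O$, all $F_k\in\mathcal F$ and all $a_k\in\mathbb R^m$ with $\sum_k|a_k|_1\le B$, Algorithm 1 satisfies*
$$E\,R(\hat f)\le R(\mathrm{CSL}_{o,F})+4\sum_{k=1}^K\|F_k-\Psi a_k\|_1+CB\tau .$$

**Proof:** Let $\mathcal H$ be the convex hull of all functions $\pm B\mathbf 1\{o'=k\}\bar\psi_j$ with $o'\in\mathcal O$. Let $\sigma=\max_j\|\bar\psi_j\|_n$.

The variable $d\|\bar\psi_j\|_n^2=\sum_i\tau^2\bar\psi_j(V_i)^2$ is a sum of independent $[0,1]$ variables with total mean at most $d$. Its exponential moment is therefore at most $e^{(e-1)d}$. Consequently
$$E\sigma^2\le e-1+\frac{\log m}{d}\le3.$$

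*Approximation.* The function $h^*=\sum_{k,j}a_{kj}\mathbf 1\{o=k\}\bar\psi_j$ belongs to $\mathcal H$. Since $\|\psi_j-\bar\psi_j\|_1\le\tau\|\psi_j\|_2^2\le\tau$,
$$R(h^*)\le R(\mathrm{CSL}_{o,F})+4\sum_k\|F_k-\Psi a_k\|_1+4B\tau.$$

*Optimization.* Each iteration exactly minimizes the linearized smoothed empirical risk over $\mathcal H$. Thus Algorithm 1 is the Frank–Wolfe method. For a convex objective with $L$-Lipschitz gradient on a set of diameter $\Delta$, its error after $N$ steps is at most $2L\Delta^2/(N+2)$ [10, Theorem 1]. Here $L=1/\eta$ and $\Delta\le2B\sigma$ in the empirical norm. The unsmoothed empirical risk $R_n$ therefore satisfies
$$R_n(h_N)-R_n(h^*)\le \frac{8B^2\sigma^2}{\eta N}+8\eta\le 8B\tau(\sigma^2+1).$$

*Estimation.* Let $\varepsilon_i$ be independent uniform signs. For a class of sets $G$ with VC dimension at most $d$, and any $b\in\mathbb R^n$, the uniform entropy bound and chaining [24, Theorem 2.6.4 and Corollary 2.2.8] give
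$$E\sup_G\Big|\sum_i\varepsilon_ib_i\mathbf 1_G(x_i)\Big|\le C\sqrt d\,\|b\|_2 .$$
By bounded differences, this supremum is sub-Gaussian about its mean with variance proxy $\|b\|_2^2$. Taking the maximum over the $Km$ pairs $(k,j)$ gives
$$E_\varepsilon\sup_{h\in\mathcal H}\Big|\frac1n\sum_i\varepsilon_ih(X_i)\Big|\le CB\sigma\,\frac{\sqrt d+\sqrt{\log(Km)}}{\sqrt n}\le CB\sigma\tau.$$
Symmetrization and contraction [25, Theorem 4.12] now yield
$$E\sup_{h\in\mathcal H}\big|(R-R_n)(h)-(R-R_n)(0)\big|\le CB\tau.$$

Combine the three bounds with $R(\hat f)\le R(h_N)$. $\square$

### 3.3 Hiding a gate from an exact solver

Suppose that gates depend only on $Z\in\{1,\dots,S\}$ and use experts 1 and 2. Outside these values all gates choose expert 1. Identify a gate with $g\in\{\pm1\}^S$, where $+1$ means expert 1. Any call then asks for a maximizer of $\langle c,g\rangle$, with
$$c_z=\tfrac12\sum_{i:\,z_i=z}\big(l_i(2)-l_i(1)\big).$$

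For $\mu\in[-1,1]^S$, let $\mathbb P_\mu$ be the law of independent signs with means $\mu_z$. The next lemma constructs a fixed set of decoy gates. A random gate is unlikely to beat the decoys unless one linear functional of its mean is large.

**Lemma 3.3.** *Let $D\ge128$. There is a set $\mathcal G_0\subset\{\pm1\}^S$ of size at most $\lceil4(S+1)^2e^{2D}\rceil$ with the following property. For each $c\in\mathbb R^S$ there is $\theta\in\mathbb R^S$, with $\|\theta\|_2^2\le D$, such that for all $\mu$,*
$$\langle\mu,\theta\rangle\le D/8\quad\Longrightarrow\quad \mathbb P_\mu\Big(\langle c,g\rangle>\max_{g'\in\mathcal G_0}\langle c,g'\rangle\Big)\le e^{-D/4}.$$

**Proof:** Put $\delta=e^{-2D}/4$. By Sauer's lemma, halfspaces cut out at most $(2^S+1)^{S+1}\le2^{(S+1)^2}$ subsets of the cube. A set of uniform measure at least $\delta$ is missed by $\lceil(S+1)^2/\delta\rceil$ uniform draws with probability at most $e^{-(S+1)^2}$. Hence some $\mathcal G_0$ of the stated size meets every halfspace of measure at least $\delta$.

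Fix $c$. Let $b=\max_{\mathcal G_0}\langle c,g'\rangle$ and $H=\{g:\langle c,g\rangle>b\}$. Since $H$ contains no decoy, $\mathbb P_0(H)<\delta$.

If $c$ has at most $D$ nonzero entries, a nonempty $H$ would have measure at least $2^{-D}$. So $H$ is empty, and we take $\theta=0$.

Otherwise, choose $\lambda>0$ so that $\theta_z=\tanh(\lambda c_z)$ satisfies $\|\theta\|_2^2=D$. The relative entropy of $\mathbb P_\theta$ with respect to $\mathbb P_0$ is
$$I=\lambda\langle c,\theta\rangle-\sum_z\log\cosh(\lambda c_z)=\sum_z\sum_{j\ge1}\frac{\theta_z^{2j}}{2j(2j-1)}.$$
Thus $D/2\le I\le D$. Data processing gives
$$I\ge\mathbb P_\theta(H)\log\frac1{\mathbb P_0(H)}-\log2,$$
and therefore $\mathbb P_\theta(H)<1/2$.

Under $\mathbb P_\theta$, the variable $\lambda\langle c,g\rangle$ has mean $\lambda\langle c,\theta\rangle$. Since $|t|\le|\sinh t|$, its variance is
$$\sum_z\frac{(\lambda c_z)^2}{\cosh^2(\lambda c_z)}\le\sum_z\theta_z^2=D.$$
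Chebyshev's inequality and $\mathbb P_\theta(H)<1/2$ force $\lambda b\ge\lambda\langle c,\theta\rangle-\sqrt{2D}$. For any $\mu$, Markov's inequality now gives
$$\mathbb P_\mu(H)\le e^{-\lambda b}\prod_z\cosh(\lambda c_z)(1+\mu_z\theta_z)\le\exp\big(-I+\sqrt{2D}+\langle\mu,\theta\rangle\big).$$
The claim follows from $I\ge D/2$ and $\sqrt{2D}\le D/8$. $\square$

### 3.4 Costs that depend on the sample

A procedure chooses its costs after seeing the sample, so population correlations alone do not control it. The following lemma transfers such control to the sample.

Let $\pi$ be a finitely supported prior on functions $u$ of $V$ with $|u|\le1$. For a subset $A$ of its support, write $\bar u_A=E_\pi[u\mid A]$.

**Lemma 3.4.** *Let $n\ge3$ and $\beta\le n^{-2}$. With probability at least $1-n^{-2}$, every $A$ with $\pi(A)\ge\beta$ satisfies*
$$\|\bar u_A\|_n^2\le176\,\|\bar u_A\|_2^2+C\,\frac{\log^2n\,\log(1/\beta)}{n}.$$

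**Proof:** Consider the scales $s=2^{-j}$, $1\le j\le\lceil\frac12\log_2n\rceil$. Fix one and let $q=\lceil32s^{-2}\log(2n)\rceil$. For $U=(u_1,\dots,u_q)$, define
$$G_U=\Big\{v:\Big|\frac1q\sum_{j=1}^q u_j(v)\Big|>\frac s2\Big\}.$$
Let $P_n$ be the empirical law of $V$. For fixed $U$, the binomial moment generating function gives $E\exp\{nP_n(G_U)-2nP(G_U)\}\le1$. By Fubini and Markov, with probability at least $1-n^{-3}$,
$$E_{U\sim\pi^q}\exp\{nP_n(G_U)-2nP(G_U)\}\le n^3.$$

On this event, fix any admissible $A$ and draw $U$ from $\pi(\cdot\mid A)^q$. This law has density at most $\beta^{-q}$ with respect to $\pi^q$. Jensen's inequality gives
$$E_UP_n(G_U)\le2E_UP(G_U)+\frac{q\log(1/\beta)+3\log n}{n}.$$
At each $v$, Hoeffding's inequality shows that the average of the $u_j(v)$ is within $s/4$ of $\bar u_A(v)$, except with probability $1/n$. It follows that
$$P_n(|\bar u_A|>s)\le2P(|\bar u_A|>s/4)+\frac{3+q\log(1/\beta)+3\log n}{n}.\tag{3}$$

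With probability at least $1-n^{-2}$, (3) holds at all scales. For $t\in[0,1]$,
$$t^2\le\frac1n+4\sum_ss^2\mathbf 1\{t>s\},\qquad \sum_ss^2\mathbf 1\{t>s/4\}\le22t^2.$$
Multiply (3) by $4s^2$ and sum. There are $O(\log n)$ scales, and $s^2q=O(\log n)$ at each. $\square$

**Definition 3.** Put $\beta=1/(Tn^2)$. A prior is *diffuse* if $\|\bar u_A\|_2\le\tau/400$ whenever $\pi(A)\ge\beta$.

Each prior defines a random problem:

- Take $S=n^4$, $D=d/4$ and the decoys $\mathcal G_0$ of Lemma 3.3.
- Draw $u\sim\pi$ and, independently, a uniform gate $g^*\in\{\pm1\}^S$.
- Let $\mathcal O=\mathcal G_0\cup\{g^*\}$. The solver returns $g^*$ if it strictly beats every decoy, and otherwise returns the first best decoy.
- Let $V\sim P$, let $Z$ be independent and uniform on $\{1,\dots,S\}$, and let $Y=\pm1$ satisfy
$$E[Y\mid V,Z]=g^*(Z)\,u(V).\tag{4}$$

The solver is exact. Under (2), $|\mathcal O|\le\lceil4(n^4+1)^2e^{d/2}\rceil+1\le2^d$, so $\mathcal O$ has dimension at most $d$.

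**Theorem 3.5.** *Assume (2) and let $\pi$ be diffuse. On this random problem, every procedure satisfies $E[Y\hat f(X)]\le7n^{-2}$ at a new observation. Its average absolute risk is therefore at least $1-7n^{-2}$, and its average squared risk is at least $1-14n^{-2}$.*

**Proof:** Index the new observation by $n+1$. Let $\mathcal D$ be the event that $Z_1,\dots,Z_{n+1}$ are distinct. Its complement has probability at most $n^{-2}$.

Let $W$ consist of the random seed, all $n+1$ covariates and $Y_1,\dots,Y_n$. On $\mathcal D$, each response involves a different uniform sign of $g^*$. The responses are then independent uniform signs, independent of $u$ and the covariates. In particular, given $W$, the function $u$ still has law $\pi$, and $Y_{n+1}$ has mean zero.

By Bayes' rule, given $(W,u)$ and on $\mathcal D$, the gate $g^*$ has law $\mathbb P_{\mu^u}$, where
$$\mu^u_{Z_i}=Y_iu(V_i)\quad(i\le n),\qquad \mu^u_z=0\quad\text{elsewhere}.$$

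Run the procedure with the same data and seed against the solver for $\mathcal G_0$ alone. Its queries and its prediction $\hat f^0$ are functions of $W$. The true run is identical unless $g^*$ strictly beats all decoys on one of these queries. Call that event a hit.

By Lemma 3.4, diffuseness and (2), with probability at least $1-n^{-2}$,
$$\|\bar u_A\|_n^2\le\frac{\tau^2}{256}=\frac{D}{64n}\qquad\text{whenever }\pi(A)\ge\beta.\tag{5}$$
Fix $W$ such that $\mathcal D$ and (5) hold. Take one query of the decoy run, let $\theta$ be its vector from Lemma 3.3, and put
$$A=\{u:\langle\mu^u,\theta\rangle>D/8\}.$$
If $\pi(A)\ge\beta$, averaging over $A$ and applying Cauchy–Schwarz would give
$$\frac D8<\sum_{i=1}^n\theta_{Z_i}Y_i\bar u_A(V_i)\le\sqrt{Dn}\,\|\bar u_A\|_n\le\frac D8.$$
Hence $\pi(A)<\beta$. By Lemma 3.3 and (2), this query produces a hit with conditional probability at most $\beta+e^{-D/4}\le2\beta$.

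There are at most $T$ queries, so $\Pr(\text{hit},\mathcal D)\le n^{-2}+2T\beta=3n^{-2}$. Since $E[Y_{n+1}\hat f^0\mathbf 1_{\mathcal D}]=0$,
$$E[Y_{n+1}\hat f(X_{n+1})]\le\Pr(\mathcal D^c)+2\Pr(\text{hit},\mathcal D)\le7n^{-2}.$$
Finally, for $y=\pm1$ and $|t|\le1$, we have $|y-t|=1-yt$ and $(y-t)^2\ge1-2yt$. $\square$

### 3.5 From large width to a hard problem

**Lemma 3.6.** *Let $0<\beta<1$, $\tau_0>0$, $m\ge5\beta^{-2}\tau_0^{-4}$ and $0\le w<\omega_m(\tau_0)$. There is a finitely supported prior $\pi$ on*
$$\mathcal U=\{u:\ |u|\le1,\ \ \langle f,u\rangle>w\text{ for some }f\in\mathcal F\}$$
*such that $\|\bar u_A\|_2\le3\tau_0$ whenever $\pi(A)\ge\beta$.*

**Proof:** The set $\mathcal U$ is nonempty by Lemma 2.1. Let $\varphi(t)=\min\{1,(|t|/\tau_0-1)_+\}$. The unit ball of $L_2(P)$ is weakly compact and metrizable, and $\psi\mapsto\varphi(\langle u,\psi\rangle)$ is weakly continuous.

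The minimax theorem applies to a bi-affine payoff that is continuous on a compact convex strategy set of one player [23, Theorem 4.2]. It gives
$$\gamma:=\inf_\pi\max_{\|\psi\|_2\le1}E_\pi\varphi(\langle u,\psi\rangle)=\max_\nu\inf_{u\in\mathcal U}E_\nu\varphi(\langle u,\psi\rangle).$$
Here $\pi$ ranges over finitely supported priors on $\mathcal U$, and $\nu$ over probability measures on the ball.

Draw $\psi_1,\dots,\psi_m$ independently from a maximizing $\nu$. Symmetrization and contraction give
$$E\sup_{u\in\mathcal U}\Big\{E_\nu\varphi(\langle u,\psi\rangle)-\frac1m\sum_j\varphi(\langle u,\psi_j\rangle)\Big\}\le\frac{2}{\tau_0}E\Big\|\frac1m\sum_j\varepsilon_j\psi_j\Big\|_2\le\frac2{\tau_0\sqrt m}.$$
Fix a dictionary for which the supremum is at most this bound. Since $w<\omega_m(\tau_0)$, Lemma 2.1 supplies $u\in\mathcal U$ with $|\langle u,\psi_j\rangle|\le\tau_0$ for all $j$. For this $u$ the empirical average vanishes. Thus
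$$\gamma\le\frac{2}{\tau_0\sqrt m}<\beta\tau_0.$$

Some prior therefore satisfies $\pi(|\langle u,\psi\rangle|\ge2\tau_0)\le\beta\tau_0$ for all $\|\psi\|_2\le1$. If $\pi(A)\ge\beta$, then
$$\langle\bar u_A,\psi\rangle\le2\tau_0+\frac{\beta\tau_0}{\pi(A)}\le3\tau_0.$$
Take the supremum over $\psi$. $\square$

**Proof of Theorem 3.1:** For the upper bounds, let $m=\lfloor T/(2Kn)\rfloor$ and $w>\overline\omega$. Choose a dictionary whose value in (1) is at most $w$. Every expert then has coefficients with $\|F_k-\Psi a_k\|_1\le w$ and $|a_k|_1\le w/\tau$. Condition (2) implies $\log(Km)\le d$. Theorem 3.2 with $B=Kw/\tau$ gives excess risk at most $CKw$, using at most $T$ calls. Let $w\downarrow\overline\omega$.

For the lower bounds, the case $\underline\omega=0$ follows by taking $Y$ to be an independent uniform sign. Otherwise let $0<w<\underline\omega$. Apply Lemma 3.6 with
$$\tau_0=\tau/1200,\qquad\beta=1/(Tn^2),\qquad m=T^2n^6.$$
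Its condition on $m$ holds because $d$ exceeds a large absolute constant. The resulting prior is diffuse.

For each $u$ in its support, choose $f_u\in\mathcal F$ with $\langle f_u,u\rangle>w$. Under (4), gate $g^*$ with experts $\pm f_u$ has absolute risk below $1-w$. With experts $\pm wf_u$, it has squared risk
$$1-2w\langle f_u,u\rangle+w^2\|f_u\|_2^2\le1-w^2.$$
By Theorem 3.5, the average excess risks of any procedure are at least $w-7n^{-2}$ and $w^2-14n^{-2}$. The worst case is at least the average. Let $w\uparrow\underline\omega$. $\square$

### 3.6 Which libraries are tractable

For $\epsilon>0$, let $M(\epsilon)$ be the least $m\ge1$ such that some subspace of $L_1(P)$ of dimension at most $m$ is within $\epsilon$ of every member of $\mathcal F$.

**Corollary 3.7.**

*(a) Let $\epsilon\le1$, $m=M(\epsilon)<\infty$ and $d\ge\max\{1,\log(Km)\}$. With $n\ge dm^3/\epsilon^3$ observations and $2Kmn$ calls, the excess risk is at most $CK\epsilon$ for either loss.*

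*(b) Under (2), $\mathcal R_{\rm abs}(n,d,T)\le\epsilon$ implies $T^2n^6\ge M(\epsilon+8n^{-2})$. Likewise, $\mathcal R_{\rm sq}(n,d,T)\le\epsilon$ implies $T^2n^6\ge M(\sqrt{\epsilon+15n^{-2}})$.*

**Proof:** Part (b) follows from Theorem 3.1 by dropping the penalty in (1).

For (a), take an Auerbach basis $(b_j)$ of the approximating subspace, so that $\|b_j\|_1=1$ and the coordinate functionals have norm one. An approximant has $L_1$ norm at most 2, so its coordinates are at most 2 in absolute value.

The set $G=\{\sum_j|b_j|\le m/\epsilon\}$ has probability at least $1-\epsilon$. The functions $\psi_j=\sqrt{\epsilon/m}\,b_j\mathbf 1_G$ have $L_2$ norm at most one. Restricting approximants to $G$ adds at most $\epsilon$ to their error. Hence
$$\omega_m(\tau)\le2\epsilon+2m^{3/2}\epsilon^{-1/2}\tau\le4\epsilon,$$
and this dictionary attains the bound. Apply Theorem 3.2 with $B=4K\epsilon/\tau$. $\square$

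**Discussion of Theorem 3.1.** A fast algorithm for fitting one expert does not make a library tractable, since that computation is already free. In (4), the unknown gate scrambles the signs of the responses. Until the gate is found, a call tests only one correlation with $u$, at resolution $\sqrt{d/n}$. The width measures how much signal can escape all these tests.

## 4 Practical Aspects: Ridge Experts and Unknown Covariate Laws

Consider experts $\langle w,\phi(v)\rangle$ in a separable Hilbert space, with $\|w\|\le1$ and $\|\phi(v)\|\le1$. This includes ridge and kernel models.

Let $(\lambda_j,e_j)$ be the positive eigenpairs of $E[\phi\otimes\phi]$, in decreasing order, and take $\psi_j=\langle e_j,\phi\rangle/\sqrt{\lambda_j}$. Since $\sum_j\lambda_j\le1$, the coefficients $a_j=\sqrt{\lambda_j}\langle w,e_j\rangle$ satisfy $|a|_1\le1$. The remainder after $m$ terms has $L_2$ norm at most $m^{-1/2}$. Thus
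$$\omega_m(\tau)\le\tau+m^{-1/2}.$$
For $\log(Kn)\le d\le n$, Theorem 3.2 gives excess risk $CK\sqrt{d/n}$ with at most $2Kn^2$ calls.

For ridge experts, a random dictionary removes the need to know $P$, at a logarithmic cost.

**Corollary 4.1.** *Let $V$ lie in the unit ball of $\mathbb R^p$ and let $\mathcal F=\{\langle w,\cdot\rangle:\|w\|_2\le1\}$. Suppose $n\ge3$ and $\log(Kn)\le d\le n$. Put $L=\sqrt{2\log n}$ and draw independent standard Gaussian vectors $\xi_1,\dots,\xi_n$. Run Algorithm 1 with $B=2KL$ and with $\psi_j(v)$ equal to $\langle\xi_j,v\rangle/L$ clipped to $[-1,1]$. For every $p$, every data distribution and every gate class of dimension at most $d$,*
$$E\,R(\hat f)\le R^*+CK\sqrt{\frac{d\log n}{n}}.$$

**Proof:** For an expert $w$, take $a_j=L\langle\xi_j,w\rangle/n$. Without clipping, $\Psi a(v)$ would be unbiased for $\langle w,v\rangle$. By Cauchy–Schwarz, clipping creates a bias of at most
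$$\{E(|\zeta|-L)_+^2\}^{1/2}\le e^{-L^2/4}=n^{-1/2},\qquad \zeta\sim N(0,1).$$
The variance is at most $3/n$.

Chebyshev's inequality gives $|a|_1\le2L$ except with probability $1/n$. On the exceptional event use $a=0$. The expected $L_1$ approximation error is then at most $Cn^{-1/2}$. Apply Theorem 3.2 conditionally on the dictionary, average, and take the infimum over CSL models. $\square$

## 5 Examples

### 5.1 Least squares experts on hierarchical data

**Corollary 5.1.** *Let $\mathcal F$ consist of the functions bounded by one in a linear space of dimension $p$. Assume (2) and $T\ge(20Knp)^2$, and put*
$$r=\min\Big\{1,\sqrt{\frac dn\Big(1+\frac p{\log T}\Big)}\Big\}.$$
*Then $\mathcal R(n,d,T)\le CKr$ for both losses. If $V$ is uniform on $p$ categories and $\mathcal F=[-1,1]^p$, then*
$$\mathcal R_{\rm abs}(n,d,T)\ge r/C,\qquad \mathcal R_{\rm sq}(n,d,T)\ge r^2/C.$$
*These lower bounds hold even when the regression function is exactly a CSL.*

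**Proof:** Let $m=\lfloor T/(2Kn)\rfloor$ and $b=\lfloor\log_5(m/p)\rfloor$, so that $b\ge\frac12\log_5T$. Split an orthonormal basis into at most $\lceil p/b\rceil$ blocks of size at most $b$. In each block take a $1/2$-net of the unit sphere with at most $5^b$ points. The convex hull of this net contains the ball of radius $1/2$.

The union of the nets has at most $m$ elements. By Cauchy–Schwarz, it represents each expert exactly with $|a|_1\le2\sqrt{\lceil p/b\rceil}$. Theorem 3.2, or the zero predictor when $r=1$, gives the upper bound.

For the lower bounds, let $\pi$ be uniform on $\{\pm\rho\}^p$. For $\|\psi\|_2\le1$, we have $E_\pi e^{\lambda\langle u,\psi\rangle}\le e^{\lambda^2\rho^2/(2p)}$. If $\pi(A)\ge\beta$, Jensen's inequality gives
$$\lambda\langle\bar u_A,\psi\rangle\le\log(1/\beta)+\frac{\lambda^2\rho^2}{2p}.$$
Optimizing over $\lambda$ and $\psi$, and using $|u|=\rho$, we obtain $\|\bar u_A\|_2\le\rho\min\{1,\sqrt{2\log(1/\beta)/p}\}$. So $\pi$ is diffuse for
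$$\rho=\min\Big\{1,\ \frac{\tau}{400}\max\Big(1,\sqrt{\frac{p}{2\log(Tn^2)}}\Big)\Big\}\ge r/C.$$

The regression function (4) is a CSL, with squared risk $1-\rho^2$. The CSL $g^*u/\rho$ has absolute risk $1-\rho$. Apply Theorem 3.5. Its $n^{-2}$ terms are absorbed because $\rho\ge\tau/400$ and $d$ is large. $\square$

For fixed $K$, the CSL class has uniform metric entropy $O((d+p)\log(C/\epsilon))$. Exact empirical risk minimization therefore has excess risk $O(\sqrt{(d+p)/n})$. With polynomially many calls, the complexities of gate and experts multiply, up to a logarithm. When $n\le dp/(C\log T)$ we can take $\rho=1$, so the failure occurs even on noiseless data.

### 5.2 Tree experts

Let $\mathcal F$ be the trees of depth at most $h$ on $\{\pm1\}^p$, with leaf values in $[-1,1]$. Use as dictionary the normalized indicators of subcubes of positive probability and codimension at most $h$. There are at most $m=(2p+1)^h$ of them, and each tree has
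$$|a|_1\le\sum_{\text{leaves}}\sqrt{P(\text{leaf})}\le2^{h/2}.$$
For $\log(Km)\le d\le n$, Theorem 3.2 gives excess risk $CK\sqrt{2^hd/n}$ with $2Kmn$ calls.

The exponent $h$ cannot be avoided, up to a constant factor. Let $P$ be uniform, and let $\pi$ be uniform on the $\binom ph$ products of $h$ distinct coordinates. These are orthonormal members of $\mathcal F$, so $\|\bar u_A\|_2=|A|^{-1/2}$. Under (2), the prior is diffuse whenever $Tn^3\le\binom ph$. Theorem 3.5 then gives excess risk at least $1-14n^{-2}$ for both losses, on noiseless data with $R^*=0$.

### 5.3 Implications for interpretability

Algorithm 1 returns a sum of gated functions, which is harder to read than one partition. This cannot always be avoided.

**Theorem 5.2.** *Let $p$ be even, $K=2$ and $\mathcal F=[-1,1]^p$. There is a fixed data distribution with the following property. For every algorithm that knows this distribution and makes at most $T$ calls, there are a gate class $\mathcal O$ of dimension at most $2p$ and a solver such that $R^*=0$, but the algorithm returns a CSL with gate in $\mathcal O$ and risk below $1/2$ with probability at most $Te^{-p/20}+2^{-p}$.*

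**Proof:** Let $(V,Z)$ be uniform on $\{1,\dots,p\}\times\{\pm1\}$ and let $Y=Z$. Gates are sign functions on these $2p$ points.

The decoys are the gates that ignore $z$ for at least $p/2$ values of $v$. A CSL with a decoy gate has risk at least $1/2$ under either loss. Add the gate $g_s(v,z)=s_vz$, with $s$ uniform on $\{\pm1\}^p$. With experts $\pm s$, it has zero risk. The solver breaks ties in favor of the first best decoy.

For a query $c$, put $b_v=c(v,1)-c(v,-1)$. Let $J$ index the $p/2$ largest values of $|b_v|$, and let $t=\min_J|b_v|$. Some decoy scores at least $\sum_J|b_v|$: it uses $\operatorname{sign}(b_v)z$ on $J$ and the better constant sign elsewhere.

Let $N_1$ count the $v\in J$ with $s_vb_v<0$, and let $N_2$ count the $v\notin J$ with $s_vb_v>0$. Then
$$\langle c,g_s\rangle\le\sum_J|b_v|+t(N_2-2N_1).$$
So $g_s$ can win only if $t>0$ and $N_2>2N_1$. For fixed $c$ with $t>0$, the variable $N_2-2N_1$ has mean at most $-p/4$. Hoeffding's inequality bounds the probability that it is positive by $e^{-p/20}$.

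The run against the decoys alone is independent of $s$. The true run differs from it with probability at most $Te^{-p/20}$, and its output equals $g_s$ with probability at most $2^{-p}$. Some fixed $s$ therefore satisfies the claim. $\square$

On the same problems, Algorithm 1 with dictionary $\sqrt p\,\mathbf 1\{v=j\}$, radius $B=2\sqrt p$ and $d=2p\le n$ has risk $O(p/\sqrt n)$ after $O(n)$ calls.

### 5.4 Connection to other algorithms

Algorithm 1 is a Frank–Wolfe method [10]. Greedy agnostic learning of convex hulls goes back to Lee, Bartlett and Williamson [11], and learning through $L_1$ approximation to Kalai, Klivans, Mansour and Servedio [12]. Products of regions and covariates are used in boosted varying coefficient models [13]. Corollary 4.1 is a random features construction [22].

The closest lower bounds use the duality of Lemma 2.1 against statistical query algorithms [14, 15]. Lemma 3.6 is related to Feldman's characterization of randomized query complexity [16]. Those results restrict access to the data. Here the procedure sees the whole sample, and the restriction to correlations is derived from the exact solver.

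A factor $\sqrt{p/\log p}$, as in Corollary 5.1, also occurs in approximating the radius of a convex body with polynomially many oracle calls [17]. Hazan and Koren [18] prove limits on optimization oracles in online learning. Lemma 3.3 uses an $\epsilon$-net [19] and a tilting estimate in the spirit of Montgomery-Smith [20]. Lemma 3.4 adapts the sampling argument of Schapire, Freund, Bartlett and Lee [21].

## 6 Conclusions

With a black-box gate, the attainable excess risk of the CSL is controlled by the width of its library at scale $\sqrt{d/n}$. An ensemble competes with the global optimum for ridge and kernel experts after polynomially many calls. Least squares experts can require a product of complexities in sample size. Libraries far from every low-dimensional linear space defeat every procedure with polynomial resources, however easily a single expert can be fitted.

The lower bounds are worst-case statements over gate classes, and they do not exclude algorithms that exploit the internal form of a particular gate. We have not determined the exact order for squared loss or the sharp dependence on $K$.
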